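# NEAR-OPTIMAL OBSERVATION BUDGETS FOR RESIDUAL-DIRECTION FILTERING UNDER CONCENTRATED UPDATES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A federated backdoor can occupy very few parameters, and a server that scores clients on a small random subset will then miss it. The decision-stability guarantee for the CoPR defense has this weakness. Its observation budget is proportional to an energy-concentration factor $\kappa$, which a single attacker can raise to the model dimension $D$. We remove this dependence by observing linear combinations of parameters, even though such combinations do not commute with the coordinate-wise median that CoPR uses. We show that $\widetilde O(\chi\gamma^{-2}\log D)$ measurements per client, chosen without seeing the uploads, preserve every filtering decision with margin above $\gamma$. Here $\chi$ is the squared ratio of the largest residual norm to the norm of the median residual. The same measurements give a computable error bound that is valid for arbitrary uploads. We also prove that every linear observation needs $\Omega(\chi\gamma^{-2}\log D)$ measurements for large $D$, and that coordinate subsets need $\Omega(D)$ coordinates even when $\chi=3$.

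## 1 INTRODUCTION

In federated learning, a server combines updates from clients whose data it cannot inspect (McMahan et al., 2017). Malicious participants can use this arrangement to plant backdoors (Bagdasaryan et al., 2020). Some attacks, such as AdaSCP, confine the poisoned update to a few critical parameters (Gan et al., 2024).

CoPR (Anonymous, 2027) compares each client's centered residual with the coordinate-wise median residual and rejects directional outliers. Its main guarantee, Theorem 2 with Proposition C.1 of that paper, says that $O(\kappa\gamma^{-2}\log(n/\delta))$ random coordinates preserve all decisions with margin above $\gamma$, for $n$ clients and with probability $1-\delta$. The factor $\kappa$ measures how concentrated the residuals are, including the attackers' residuals. An attack on one coordinate gives $\kappa=D$ and makes the guarantee vacuous. The server also cannot tell from the subset that this has happened.

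Random projections handle concentrated vectors well, but the median of projected vectors is not the projection of their median. The CoPR analysis is restricted to coordinate selection for this reason (Anonymous, 2027, Appendix C.1). We show that a signed combination of medians computed after hashing recovers the required inner products, and we determine its cost.

We make three contributions.

- **We estimate inner products after a nonlinear coordinate-wise rule.** One linear map with $\widetilde O(\epsilon^{-2}\log D)$ rows gives accuracy $\epsilon$ for the median, the trimmed mean, or any other odd rule that is 1-Lipschitz in the maximum norm.
- **We prove decision stability for concentrated updates.** The factor $\kappa$ is replaced by $\min\{\kappa,\chi\}$, and the margin condition becomes checkable from the observation.
- **We prove a matching lower bound.** The whole product $\chi\gamma^{-2}\log D$ is necessary. In particular, the median rules out a dimension-free analogue of the Johnson–Lindenstrauss lemma.

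Throughout, $\widetilde O$ hides powers of $\log(n/\delta)$ and of the logarithm of its argument. It hides no further power of $\log D$.

## 2 RELATED WORK

**Dimension reduction for robust aggregation.** DnC applies a spectral test to sampled coordinates (Shejwalkar & Houmansadr, 2021). Zuo et al. (2026) run robust aggregators on randomly projected gradients and note that dense mixing erases per-coordinate information. Shestakov et al. (2026) study Johnson–Lindenstrauss transforms in Byzantine-robust optimization. The closest result to ours is the CoPR guarantee. We reuse its margin inequality and keep its random subset as a fallback.

**Sketches for nonlinear sums.** Combining nested subsampling with heavy-hitter recovery goes back to Indyk & Woodruff (2005). Our telescoping estimator is the recursive sketch of Braverman & Ostrovsky (2013), which Braverman et al. (2016) applied to broad classes of functions. Precision sampling (Andoni et al., 2011) is another route to such sums. The usual analysis of the recursive sketch asks for relative error $\epsilon$ on every term holding about an $\epsilon^2$ share of the sum. For quadratic terms, this costs order $\epsilon^{-4}$ rows and several factors of $\log D$. We instead let the recovery errors cancel in a martingale, much as in multilevel Monte Carlo (Giles, 2008). We also show that each coordinate contributes variance at only a few levels, and we never identify coordinates.

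**Lower bounds for linear sketches.** Andoni et al. (2013) hide a spike in Gaussian noise and control a second moment through the column norms of the sketch. We combine this idea with the classical device of moment matching. The resulting bound shows that each column is informative at only a constant number of spike sizes, which yields the factor $\log D$.

## 3 PROBLEM SETUP AND THREAT MODEL

In one round, $n\ge3$ clients upload scoring vectors $x_1,\dots,x_n\in\mathbb R^D$, with $D\ge3$. Let $u_i=x_i-\frac1n\sum_{i'}x_{i'}$, and let $u_{\rm med}$ be the coordinate-wise median of these residuals. As in CoPR, these vectors are assumed nonzero, and a median of an even sample averages the two central values. Unmarked norms are Euclidean. For parameters $\lambda,\varepsilon_0\ge0$, the full-observation scores and margins are

$$r_i=1-\frac{\langle u_i,u_{\rm med}\rangle}{\|u_i\|\|u_{\rm med}\|},\qquad \Gamma_i=r_i-\tilde r-\lambda({\rm MAD}+\varepsilon_0),\tag{1}$$

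where $\tilde r={\rm med}_i\,r_i$ and ${\rm MAD}={\rm med}_i|r_i-\tilde r|$. Client $i$ is rejected when $\Gamma_i>0$. Define

$$\kappa=D\max_{v\in\{u_1,\dots,u_n,u_{\rm med}\}}\frac{\|v\|_\infty^2}{\|v\|^2},\qquad \chi=\frac{\max_i\|u_i\|^2}{\|u_{\rm med}\|^2}.\tag{2}$$

A *linear observation* with budget $k$ is a random matrix $M\in\mathbb R^{k\times D}$. The detector sees $M$ and $Mx_1,\dots,Mx_n$. Coordinate subsets are the special case in which the rows are standard basis vectors. An observation and detector are *$(\gamma,\delta)$-stable* on a class of uploads if, for each member of the class, with probability at least $1-\delta$ all clients with $|\Gamma_i|>\gamma$ receive their full-observation decisions.

The adversary may know the defense and all benign uploads. We require only that the uploads be independent of $M$. Drawing a new $M$ after each round's uploads are fixed ensures this.

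We use three known results.

**Norm estimation** (Johnson & Lindenstrauss, 1984). A Gaussian matrix with $O(\epsilon^{-2}\log(n/\delta))$ rows yields numbers $\nu_i$ with $\|u_i\|\le\nu_i\le(1+\epsilon)\|u_i\|$ for all $i$, with probability at least $1-\delta/2$.

**CountSketch** (Charikar et al., 2004). A random matrix with $O(W\log(B/\delta'))$ rows yields, for any fixed $y\in\mathbb R^B$, an estimate satisfying $\|\hat y-y\|_\infty\le\|y_{-W}\|/\sqrt W$ with probability at least $1-\delta'$. Here $y_{-W}$ is $y$ with its $W$ largest-magnitude entries set to zero.

**Random subsets** (Anonymous, 2027, Proposition C.1). For $\epsilon\in(0,1)$, evaluating (1) on $\min\{D,\lceil9\kappa\epsilon^{-2}\log(n/\delta)\rceil\}$ or more uniformly sampled coordinates changes every margin by at most $4(1+\lambda)\epsilon/(1-\epsilon)$, with probability at least $1-\delta$. The proposition also allows sampling blocks, but this does not lower the expected number of coordinates that its bound requires.

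## 4 METHOD

Fix $\epsilon\in(0,1/2]$ and $\delta\in(0,1)$. For a sufficiently small absolute constant $c_0\le1/2$, set

$$L=\lceil\log_2(100D)\rceil,\quad \Lambda_0=\log\frac{100nL}{\epsilon},\quad \eta=\frac{c_0\epsilon}{\sqrt{\Lambda_0}},\quad B=2\left\lceil\frac{100n^2L}{\eta^4}\right\rceil.$$

**Stage 1: Observation.** A *ladder* has levels $\ell=0,\dots,L-1$ and starts from $S_0=\{1,\dots,D\}$. Level $\ell$ performs three steps with fresh randomness, shared by all clients.

1. Each $j\in S_\ell$ independently receives a uniform bucket in $\{1,\dots,B\}$ and a fair sign $\sigma_{\ell j}$. Writing $I_{\ell b}$ for the contents of bucket $b$, put $(H_\ell x)_b=2^{\ell/2}\sum_{j\in I_{\ell b}}\sigma_{\ell j}x_j$.
2. The vector $H_\ell x$ is compressed by a CountSketch with $W=\lceil4/\eta^2\rceil$ and $\delta'=1/(100nL)$. Only the compressed vector is observed.
3. The buckets are arranged in fixed pairs. In each pair, a fair coin gives one bucket the label $\omega_{\ell b}=+1$ and the other the label $-1$. The contents of the buckets labeled $-1$ form $S_{\ell+1}$.

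The matrix $M$ stacks $O(\log(n/\delta))$ independent ladders and an independent norm-estimation matrix. Its number of rows is

$$O\!\left(\epsilon^{-2}\Lambda_0^2\log(n/\delta)\log D\right).\tag{3}$$

**Stage 2: Scoring.** Call $F:\mathbb R^n\to\mathbb R$ a *rule* if $F(-t)=-F(t)$ and $|F(t)-F(t')|\le\|t-t'\|_\infty$. Its rescaling $F_\ell(t)=2^{\ell/2}F(2^{-\ell/2}t)$ is also a rule. For $z_1,\dots,z_n\in\mathbb R^D$, let $z^j\in\mathbb R^n$ collect their $j$th coordinates, and write $F(z)=(F(z^j))_{j\le D}$.

Let $\hat y_{\ell b}\in\mathbb R^n$ collect the CountSketch estimates of $(H_\ell z_i)_b$, and let ${\rm sh}(s)={\rm sgn}(s)(|s|-\eta)_+$. For two rules $F$ and $G$, a ladder returns

$$\sum_{\ell,b}\omega_{\ell b}\;{\rm sh}\big(F_\ell(\hat y_{\ell b})\big)\;{\rm sh}\big(G_\ell(\hat y_{\ell b})\big).\tag{4}$$

Let $Y(F,G)$ be the median of these values over the ladders.

The detector takes $z_i=u_i/\nu_i$, whose observations it obtains by linearity. With $\nu=\max_i\nu_i$, it uses the rules $F(t)={\rm med}_i(\nu_it_i)/\nu$ and $G^{(i)}(t)=t_i$, and computes

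$$N=\sqrt{Y(F,F)_+},\qquad \hat r_i=1-\frac{Y(F,G^{(i)})}{N},\qquad \hat\xi=\frac{8\epsilon}{N}.\tag{5}$$

If $N=0$, it sets $\hat r_i=1$ and $\hat\xi=\infty$.

**Stage 3: Filtering.** The detector forms margins $\hat\Gamma_i$ from the scores $\hat r_i$ as in (1) and rejects when $\hat\Gamma_i>0$. Clipping and aggregation follow CoPR.

## 5 THEORETICAL ANALYSIS

The proofs appear in Appendices A–C. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences.

### 5.1 INNER PRODUCTS AFTER A COORDINATE-WISE RULE

**Theorem 1** (Nonlinear inner products)**.** *Fix $z_1,\dots,z_n$ of norm at most one and rules $F,G$, independently of the ladders. With probability at least $1-\delta/(2n+2)$,*

$$|Y(F,G)-\langle F(z),G(z)\rangle|\le\epsilon\big(\|F(z)\|+\|G(z)\|\big)+\epsilon^2.\tag{6}$$

The error decreases with the norms of the outputs. Taking $F=G$ therefore estimates $\|F(z)\|$ itself to within $O(\epsilon)$, even when this norm is small. This keeps the budget below linear in $\chi$.

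### 5.2 DECISION STABILITY UNDER CONCENTRATED UPDATES

**Theorem 2** (Decision stability)**.** *For any uploads, with probability at least $1-\delta$,*

$$\max_i|\hat\Gamma_i-\Gamma_i|\le2(1+\lambda)\hat\xi,\qquad\text{and}\qquad \hat\xi\le16\epsilon\sqrt\chi\ \text{ if }\ \epsilon\sqrt\chi\le\tfrac1{10}.\tag{7}$$

*Moreover, for every $K\ge1$ and $\gamma\in(0,1]$, there are a linear observation and a detector that are $(\gamma,\delta)$-stable on all uploads with $\min\{\kappa,\chi\}\le K$, with budget*

$$k=O\!\left(\frac{(1+\lambda)^2K\log D}{\gamma^2}\,\log^3\frac{(1+\lambda)nK\log D}{\gamma\delta}\right).\tag{8}$$

The perturbation in the CoPR stability theorem is defined through the full scores. In contrast, $\hat\xi$ is computed from the observation. On the event (7), every decision with $|\hat\Gamma_i|>2(1+\lambda)\hat\xi$ agrees with full observation, whatever $\kappa$ and $\chi$ are.

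The ratio $\chi$ is small in the separated regime for which CoPR was designed. Let $\rho$ be the malicious fraction, $a$ the malicious mean minus the benign mean, and $e$ the median upload minus the benign mean. Let $d_{\max}$ be the largest distance from an upload to the mean of its own group. Then $u_{\rm med}=e-\rho a$ and $\|u_i\|\le\|a\|+d_{\max}$. Hence

$$\|e\|\le\tfrac12\rho\|a\|\quad\Longrightarrow\quad\chi\le4\rho^{-2}\big(1+d_{\max}/\|a\|\big)^2,$$

however few coordinates carry $a$. For example, if one client changes one coordinate of an otherwise common upload, then $\kappa=D$ while $\chi=(n-1)^2$.

### 5.3 OPTIMALITY OF THE BUDGET

**Theorem 3** (Lower bounds)**.** *Let $n$ be a multiple of five, $K\ge4$, $0<\gamma\le1/18$, and $\lambda\varepsilon_0\le\gamma$. Suppose a linear observation with budget $k$ and some detector are $(\gamma,1/3)$-stable on all uploads with $\chi\le K$.*

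*(a) If $D\ge(C(1+\lambda)K/\gamma)^8$, then $k\ge cK\gamma^{-2}\log D$.*

*(b) If the observation is a coordinate subset, then $k\ge D/6$.*

For fixed $\lambda$, Theorems 2 and 3(a) determine the optimal budget in this range up to the cubed logarithm in (8). Part (b) shows that no sharper analysis of subsets chosen independently of the uploads could give Theorem 2.

## 6 CONCLUSION

The decisions of CoPR can be reproduced from $\widetilde O(\chi\gamma^{-2}\log D)$ linear measurements per client, however concentrated the updates are, and this budget is nearly optimal. The saving is in the data that the detector receives and in its nonlinear work, which is polylogarithmic in $D$. Forming the measurements still takes a pass over the parameters. When $\kappa\le\chi$, the original subset bound is smaller than (8) by logarithmic factors. Our results are theoretical, and we have not optimized the constants.

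## A ESTIMATING NONLINEAR INNER PRODUCTS

### A.1 Analysis Setup and Telescoping

Consider one ladder, and put $f=F(z)$ and $g=G(z)$. Since rules vanish at zero,

$$|f_j|,\,|g_j|\le\|z^j\|,\qquad\sum_j\|z^j\|^2\le n.$$

At each level exactly half of the buckets are labeled $-1$. Thus, for fixed $\ell$, the events $j\in S_\ell$ are independent and have probability $2^{-\ell}$. In particular, $S_L$ is empty except with probability $0.01$.

Let $T_\ell=2^\ell\sum_{j\in S_\ell}f_jg_j$. The definition of $S_{\ell+1}$ gives

$$T_\ell-T_{\ell+1}=\sum_b\omega_{\ell b}\,2^\ell\sum_{j\in I_{\ell b}}f_jg_j.$$

When $S_L$ is empty, the estimate (4) minus $\langle f,g\rangle$ therefore equals $\sum_{\ell,b}\omega_{\ell b}E_{\ell b}$, where

$$E_{\ell b}={\rm sh}(F_\ell(\hat y_{\ell b}))\,{\rm sh}(G_\ell(\hat y_{\ell b}))-2^\ell\sum_{j\in I_{\ell b}}f_jg_j.\tag{9}$$

### A.2 Recovery of the Buckets

Let $y_{\ell b}=((H_\ell z_i)_b)_{i\le n}$. We claim that, except with probability $0.03$,

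$$\|\hat y_{\ell b}-y_{\ell b}\|_\infty\le\eta\quad\text{for all }\ell,b.\tag{10}$$

Fix $i$ and $\ell$. The sum $\sum_{j\in S_\ell}\min\{2^\ell z_{ij}^2,\eta^2\}$ has independent terms in $[0,\eta^2]$ and mean at most one. By the Chernoff bound, it exceeds two with probability at most $e^{-1/(3\eta^2)}\le1/(100nL)$.

Suppose it is at most two. Then at most $2/\eta^2\le W$ members of $S_\ell$ satisfy $2^\ell z_{ij}^2>\eta^2$, and the values $2^\ell z_{ij}^2$ of the other members sum to at most two. The hashed image of those other members has squared norm with mean at most $2$ and variance at most $8/B$. This squared norm exceeds four with probability at most $2/B\le1/(100nL)$.

Outside these events, $\|(H_\ell z_i)_{-W}\|\le2$. The CountSketch error is then at most $2/\sqrt W\le\eta$, except with probability $1/(100nL)$. A union bound over $i$ and $\ell$ proves (10).

### A.3 Error in One Bucket

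Assume (10). An empty bucket has $|F_\ell(\hat y_{\ell b})|\le\eta$, so $E_{\ell b}=0$.

For a nonempty bucket, write $t_j=2^{\ell/2}\sigma_{\ell j}z^j$. Let $*$ be the smallest index in $I_{\ell b}$ that maximizes $\|t_j\|$; it does not depend on the signs at this level. With sums over the remaining members of the bucket, put

$$d=\sum_{j\ne*}t_j,\qquad P=\sum_{j\ne*}\|t_j\|^2,\qquad Q_{\ell b}=\|t_*\|^2\|d\|^2+\|d\|^4+P^2.$$

Set $Q_{\ell b}=0$ for empty buckets.

We have $\hat y_{\ell b}=t_*+d+e$ with $\|e\|_\infty\le\eta$. Define $f^*=F_\ell(t_*)$ and $f'={\rm sh}(F_\ell(t_*+e))$, and define $g^*,g'$ likewise. Oddness gives $f^*g^*=2^\ell f_*g_*$. The error (9) splits into three parts.

- Since $|F_\ell(t_*+e)-f^*|\le\eta$, the value $f'$ lies between $0$ and $f^*$ and within $2\eta$ of $f^*$. The same holds for $g'$. With $s=\max\{|f^*|,|g^*|\}$, this gives $|f'g'-f^*g^*|\le\min\{s^2,4\eta s\}$.
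- Since ${\rm sh}$ is 1-Lipschitz, adding $d$ to the argument changes each factor by at most $\|d\|$. As $|f'|,|g'|\le\|t_*\|$, the product changes by at most $2\|t_*\|\|d\|+\|d\|^2$.
- The remaining terms satisfy $2^\ell\sum_{j\ne*}|f_jg_j|\le P$.

Let $\varphi(s)=s^2\min\{s^2,\eta^2\}$ and $\Phi_f=\sum_{\ell<L}\sum_{j\in S_\ell}\varphi(2^{\ell/2}f_j)$, and define $\Phi_g$ likewise. Squaring and summing over the buckets gives, on the event (10),

$$\sum_{\ell,b}E_{\ell b}^2\le C\Big(\Phi_f+\Phi_g+\sum_{\ell,b}Q_{\ell b}\Big).\tag{11}$$

### A.4 Proof of Theorem 1

*Proof.* We bound the right-hand side of (11) without conditioning on (10).

**Collisions.** Over the signs in a given bucket, $\mathbb E\|d\|^2=P$ and $\mathbb E\|d\|^4\le3P^2$. Put $\Sigma=\|t_*\|^2+P$. Since $\sum_j\|t_j\|^4\le\|t_*\|^2\Sigma$,

$$\mathbb E_\sigma Q_{\ell b}\le4P\Sigma\le4\Big(\Sigma^2-\sum_j\|t_j\|^4\Big)=4\sum_{j\ne j'}\|t_j\|^2\|t_{j'}\|^2.$$

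Two distinct coordinates share a bucket at level $\ell$ with probability $4^{-\ell}/B$. Hence $\mathbb E\sum_{\ell,b}Q_{\ell b}\le4n^2L/B\le\eta^4/50$. By Markov's inequality, the sum is at most $2\eta^4$ except with probability $0.01$.

**Contributing levels.** Coordinate $j$ reaches a level with $2^\ell f_j^2>100n$ with probability at most $f_j^2/(100n)$. So no coordinate does, except with probability $0.01$. The other terms of $\Phi_f$ have total expectation at most

$$\sum_jf_j^2\sum_{\ell:\,2^\ell f_j^2\le100n}\min\{2^\ell f_j^2,\eta^2\}\le\|f\|^2\eta^2\Big(3+\log_2\frac{100n}{\eta^2}\Big)\le Cc_0\epsilon^2\|f\|^2.$$

The first inequality sums a geometric series below $\eta^2$ and counts the remaining levels. The second uses $\log(100n/\eta^2)\le3\Lambda_0+2\log(1/c_0)$. By Markov's inequality, $\Phi_f\le Cc_0\epsilon^2\|f\|^2$ except with total probability $0.02$. The same holds for $g$.

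Together with (10) and (11), these bounds show that, except with probability $0.08$,

$$\sum_{\ell,b}E_{\ell b}^2\le v:=Cc_0\big(\epsilon^2\|f\|^2+\epsilon^2\|g\|^2+\epsilon^4\big).\tag{12}$$

**Cancellation.** Reveal the levels in order, and within each level reveal the labels $\omega_{\ell b}$ last. The errors $E_{\ell b}$ are determined before these labels. Thus the sums $\sum_b\omega_{\ell b}E_{\ell b}$ are martingale differences, with conditional variance at most $2\sum_bE_{\ell b}^2$.

Stop before the first level at which the cumulative sum of squared errors would exceed $v$. The stopped martingale has second moment at most $2v$, so its absolute value exceeds $15\sqrt v$ with probability less than $0.01$. On the event (12), no stopping occurs.

Including the event that $S_L$ is empty, the ladder has error at most $15\sqrt v$ with probability at least $0.9$. For small $c_0$, this is at most the right-hand side of (6). Taking the median of $O(\log(n/\delta))$ independent ladders reduces the failure probability to $\delta/(2n+2)$. □

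## B DECISION STABILITY UNDER CONCENTRATED UPDATES

### B.1 From Scores to Margins

Suppose two score vectors differ by at most $\xi$ in every entry. Their medians then differ by at most $\xi$. Their absolute deviations, and hence their MADs, differ by at most $2\xi$. So their margins differ by at most $2(1+\lambda)\xi$. This argument is from Theorem 2 of Anonymous (2027), and it applies to any pair of score vectors.

### B.2 Proof of Theorem 2

*Proof.* Condition on a successful outcome of the norm estimation. The vectors $z_i$ and the rules in (5) are then fixed, and $1-\epsilon\le\|z_i\|\le1$. Apply Theorem 1 to the $n+1$ estimates in (5). The total failure probability is at most $\delta$.

**Certified error.** Put $f=F(z)=u_{\rm med}/\nu$. In each coordinate, at least $n/2$ residuals are as large in magnitude as the median. Hence $\|u_{\rm med}\|^2\le\frac2n\sum_i\|u_i\|^2$ and $\|f\|\le\sqrt2$. Theorem 1 gives

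$$|Y(F,G^{(i)})-\langle z_i,f\rangle|\le3\epsilon,\qquad\big|N^2-\|f\|^2\big|\le2\epsilon\|f\|+\epsilon^2.$$

The second bound implies $N\le\|f\|+\epsilon$. If $\|f\|\ge\epsilon$, dividing it by $N+\|f\|$ gives $|N-\|f\||\le3\epsilon$. If $\|f\|<\epsilon$, the same conclusion follows from $0\le N\le\|f\|+\epsilon$.

Since $\langle z_i,f\rangle=(1-r_i)\|z_i\|\|f\|$ and $|1-r_i|\le1$,

$$|Y(F,G^{(i)})-(1-r_i)N|\le3\epsilon+\sqrt2\,\epsilon+3\epsilon\le8\epsilon.$$

Thus $|\hat r_i-r_i|\le\hat\xi$, and Appendix B.1 gives the first part of (7).

**Size of the bound.** The bound on $\|u_{\rm med}\|$ shows that $\chi\ge1/2$. If $\epsilon\sqrt\chi\le1/10$, then $\epsilon\le1/7$, and

$$N\ge\frac1{(1+\epsilon)\sqrt\chi}-3\epsilon\ge\frac{7/8-3/10}{\sqrt\chi}\ge\frac1{2\sqrt\chi}.$$

This gives the second part of (7).

**Budget.** Take $\epsilon=\gamma/(32(1+\lambda)\sqrt K)$. Append to $M$ the random subset of Section 3, sized for concentration $K$ and accuracy $\gamma/(8(1+\lambda))$. Give each part failure probability $\delta/2$. By (3), the total budget satisfies (8).

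The detector uses $\hat\Gamma_i$ if $2(1+\lambda)\hat\xi\le\gamma$, and uses the subset margins otherwise. In the first case, (7) bounds the margin error by $\gamma$. In the second case, (7) forces $\chi>K$. Then $\kappa\le K$, so the subset guarantee bounds the margin error by $\gamma$. In both cases every decision with $|\Gamma_i|>\gamma$ is preserved. □

## C OPTIMALITY OF THE BUDGET

Repeating every upload equally often changes neither the scores, the margins, nor $\chi$. We may therefore take $n=5$.

### C.1 A Hard Distribution at Each Scale

For $|\theta|\le1/2$, define a law on $\{-2,-1,0,1,2\}$ by

$$p_\theta=p_0+\theta\Delta,\qquad p_0=\tfrac1{16}(1,4,6,4,1),\qquad\Delta=\tfrac1{16}(1,-4,6,-4,1).$$

The signed measure $\Delta$ annihilates polynomials of degree at most three. Each $p_\theta$ is symmetric, has second moment one, and gives the nonzero values total mass $5/8-3\theta/8$.

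Fix a power of two $\mu\in[D^{1/8},D^{1/4}]$. Put $q=4/(K\mu^2)$ and $s=qD$. Under the hypothesis of part (a), $q\mu^2\le1$ and $s\ge D^{1/4}$.

Each coordinate independently receives type $1$, $2$, or $3$, with probability $q/3$ each, and is otherwise inactive. Let $\alpha_j=1,-1,0$ for the three types, respectively. Draw independent values $V_j\sim p_{\alpha_j\theta}$ on active coordinates, and set $V_j=0$ on the others. With an independent $Z\sim\mathcal N(0,I_D)$, the uploads are

$$x_{ij}=\mu\big(\mathbf 1[j\text{ active}]-3\cdot\mathbf 1[j\text{ has type }i]\big)\quad(i=1,2,3),\qquad x_4=-x_5=\mu V+Z.$$

They sum to zero, so $u_i=x_i$. The median is zero on inactive coordinates and equals $\min\{\mu,|x_{4j}|\}$ on active ones. Define $m_j=\mu\mathbf 1[V_j\ne0]$. The median differs from $m_j$ by at most $|Z_j|$ on active coordinates, so $\mathbb E\|u_{\rm med}-m\|^2\le s$.

Direct calculation gives

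$$\mathbb E\|m\|^2=\tfrac58\mu^2s,\qquad\mathbb E\|x_i\|^2=2\mu^2s\ \ (i\le3),\qquad\mathbb E\|x_4\|^2=(1+K/4)\mu^2s,$$

$$\big(\mathbb E\langle x_i,m\rangle\big)_{i\le5}=\tfrac38\theta\mu^2s\,(1,-1,0,0,0).$$

Each quantity is a sum over independent coordinates. The variance of $\|x_4\|^2$ is $O(D+\mu^4s)$, and the other variances are $O(\mu^4s)$. Since $s^{-1/2}$ and $\mu^{-1}$ are at most $D^{-1/8}$, the inequalities of Chebyshev and Markov give, with probability at least $0.99$,

$$(r_i)_{i\le5}=(1-c_1\theta,\,1+c_1\theta,\,1,\,1,\,1)+O(D^{-1/8}),\qquad c_1=\frac3{4\sqrt5}>\frac13,$$

$$\chi=\big(1+O(D^{-1/8})\big)\cdot\tfrac85\big(1+K/4\big)\le K.$$

Without the error term, these scores have median one and MAD zero. By Appendix B.1 and the lower bound on $D$, the margin $\Gamma_2$ is within $\gamma$ of $c_1\theta-\lambda\varepsilon_0$. Hence $\Gamma_2>\gamma$ when $\theta=9\gamma$, and $\Gamma_2<-\gamma$ when $\theta=-9\gamma$. Stability implies

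$$\Pr_{\theta=9\gamma}[\text{client 2 is rejected}]-\Pr_{\theta=-9\gamma}[\text{client 2 is rejected}]\ge2\cdot\tfrac23\cdot0.99-1=0.32.\tag{13}$$

### C.2 Information at One Scale

Condition on $M$ and on the types. Let the rows of $A$ be an orthonormal basis of the row space of $M$. Write $A_j$ for the columns of $A$, and put $w_j=\|A_j\|^2$. Then

$$\sum_jw_j\le k,\qquad\sum_{j'}\langle A_j,A_{j'}\rangle^2=w_j.\tag{14}$$

The observations are determined by $U=\mu\sum_jV_jA_j+AZ$, where $AZ$ is a standard Gaussian vector. The probability of rejecting client 2 is thus $\pi(\theta)=\mathbb E_\theta\,\psi(U)$ for some function $\psi$ with values in $[0,1]$. Differentiating the product law gives

$$\pi'(\theta)=\sum_{j\text{ active}}\alpha_j\sum_v\Delta(v)\,\mathbb E_\theta[\psi(U)\mid V_j=v].\tag{15}$$

Call column $j$ *heavy* if $\mu^2w_j>1$, and *light* otherwise.

**Heavy columns.** The $j$th term of (15) equals $\mathbb E_\theta[\psi(U)X_j]$, where $X_j=\alpha_j\Delta(V_j)/p_{\alpha_j\theta}(V_j)$. The $X_j$ are independent, centered, and bounded by two in absolute value. By Cauchy–Schwarz, the heavy terms sum to at most $2\sqrt{N_H}$ in absolute value, where $N_H$ counts the active heavy columns.

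**Light columns.** Put $\mathcal E(y)=\exp(\langle y,AZ\rangle-\|y\|^2/2)$. The Gaussian shift formula, applied conditionally on $V$, gives

$$\mathbb E_\theta[\psi(U)\mid V_j=v]=\mathbb E_\theta\,\psi\big(U+\mu(v-V_j)A_j\big)=\mathbb E_\theta\big[\psi(U)\,\mathcal E(\mu(v-V_j)A_j)\big].$$

The light terms therefore sum to $\mathbb E_\theta[\psi(U)R]$, where

$$R=\sum_{j\text{ active, light}}\alpha_j\sum_v\Delta(v)\,\mathcal E(\mu(v-V_j)A_j).$$

Let $\beta_{jj'}=\mu^2\langle A_j,A_{j'}\rangle$, which lies in $[-1,1]$ for light columns. Since $\mathbb E[\mathcal E(y)\mathcal E(y')]=e^{\langle y,y'\rangle}$,

$$\mathbb E[R^2\mid V]=\sum_{j,j'}\alpha_j\alpha_{j'}\sum_{v,v'}\Delta(v)\Delta(v')\,e^{\beta_{jj'}(v-V_j)(v'-V_{j'})}\le C\sum_{j,j'}\beta_{jj'}^4,$$

with $j,j'$ ranging over active light columns. The inequality holds because $\Delta$ annihilates the Taylor terms of degree at most three, and the exponent has absolute value at most $16|\beta_{jj'}|\le16$. Consequently,

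$$\sup_{|\theta|\le1/2}\pi'(\theta)^2\le C\Big(N_H+\sum_{j,j'\text{ active, light}}\beta_{jj'}^4\Big).\tag{16}$$

**Averaging over the types.** A heavy column contributes $q$ to the expectation of the bracket in (16). The diagonal term of a light column contributes $q(\mu^2w_j)^4\le q(\mu^2w_j)^2$. For two light columns, $\beta_{jj'}^2\le\mu^4w_jw_{j'}\le\mu^2w_j$. By (14), the off-diagonal terms with first index $j$ contribute at most

$$q^2\mu^2w_j\sum_{j'}\beta_{jj'}^2=q^2\mu^6w_j^2\le q(\mu^2w_j)^2.$$

Substituting $q=4/(K\mu^2)$ yields

$$\mathbb E_{\rm types}\sup_{|\theta|\le1/2}\pi'(\theta)^2\le\frac CK\sum_{j:\,w_j>0}w_j\min\Big\{\mu^2w_j,\frac1{\mu^2w_j}\Big\}.\tag{17}$$

### C.3 Proof of Theorem 3

*Proof.* **Part (a).** The laws of $M$ and of the types do not depend on $\theta$. Combining (13) and (17) with the mean value theorem and Jensen's inequality gives, at every admissible scale $\mu$,

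$$\frac{cK}{\gamma^2}\le\mathbb E_M\sum_{j:\,w_j>0}w_j\min\Big\{\mu^2w_j,\frac1{\mu^2w_j}\Big\}.$$

The law of $M$ is the same at all scales. For any $w>0$, the sum of $\min\{\mu^2w,1/(\mu^2w)\}$ over powers of two $\mu$ is at most $8/3$. There are at least $\lfloor\frac18\log_2D\rfloor$ admissible scales. Summing over them and using (14) gives $cK\gamma^{-2}\log D\le k$.

**Part (b).** Choose two distinct coordinates uniformly at random. Give the five clients the values $(1,1,-2,2,-2)$ in the first, the values $\sqrt2\,(1,-2,1,-1,1)$ in the second, and zero elsewhere. The uploads sum to zero, the median is $(1,\sqrt2)$ on these two coordinates, and $\chi=3$. The scores are $(0,\,1+1/\sqrt3,\,1,\,1,\,1)$. Thus $\Gamma_1<-\gamma$ and $\Gamma_2>\gamma$.

Now exchange clients 1 and 2 with probability $1/2$. A subset of size $k$ misses both coordinates with probability at least $1-2k/D$. In that case the detector sees only zeros and errs with probability at least $1/2$. Stability requires $(1-2k/D)/2\le1/3$, that is, $k\ge D/6$. □
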